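# Polynomially Many Regularity Failures in Bilevel Optimization with a Nonconvex Lower-level Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimizer of a nonconvex lower-level problem can jump, lose strict complementarity, or lose second-order sufficiency as the upper-level variable $x$ moves. Jiang, He, Hong and Zhang showed that small perturbations cannot in general remove regularity failures, and that a random perturbation confines them to a null set. We bound the size of the failure set. Take arbitrary $C^3$ lower-level data satisfying LICQ, and add to the objective a random linear term and one random multiple of $\|y\|^2$, with coefficients of size $\nu$. We prove that a given $x$ lies within $\epsilon$ of a failure with probability at most $K\epsilon/\nu^2$. The factor $K$ is polynomial in the lower-level dimension, the number of constraints and the bounds on the data, and is independent of the upper-level dimension. Hence along any curve the global solution map has polynomially many smooth pieces in expectation, even with exponentially many local minimizers. The exponent of $\nu$ is optimal. For a fixed number of upper-level variables, we also show that only polynomially many active sets are ever optimal, in expectation. For one upper-level variable, the solution map can be certified to resolution $2^{-N}$ with an expected number of lower-level solves polynomial in $N$ and the same parameters. Counterexamples show that the quadratic term, LICQ and the restriction to global minimizers are all needed.

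## 1 Introduction

In bilevel optimization a leader chooses $x$ while anticipating the optimal response of a follower:

$$
\min_{x\in\mathcal X\subset\mathbb R^n} f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)\in\operatorname*{argmin}_{y\in\mathcal Y(x)\subset\mathbb R^m} g(x,y).
$$

We consider feasible sets

$$
\mathcal Y(x)=\{y:\ h_i(x,y)\le 0\ (i\in\mathcal I),\ \ h_i(x,y)=0\ (i\in\mathcal E)\},
$$

where $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,k\}$. No convexity in $y$ is assumed. The equalities allow manifolds and binary variables.

Gradient methods for this problem rely on the linear independence constraint qualification (LICQ), the strict complementary slackness condition (SCSC) and the second-order sufficient condition (SOSC). A nonconvex lower level also requires that the response be unique.

**Definition 1.1.** A problem satisfying LICQ is *regular* if it has exactly one global minimizer, and at that point:

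- every active inequality has a positive multiplier (SCSC);
- the Hessian of the Lagrangian is positive definite on the common kernel of the active constraint gradients (SOSC).

The *failure set* $\mathcal F$ is the set of $x\in\mathcal X$ at which the lower-level problem is not regular.

Jiang et al. (2026) proved that no small perturbation can, in general, enforce the three conditions at every $x$. For SCSC and uniform SOSC this is so even when the constraints do not depend on $x$. They also proved that a random tilt of the objective and random shifts of the constraints enforce the conditions at almost every $x$, and they showed that the exceptional null set obstructs both analysis and computation.

A null set can be very complicated. With one upper-level variable it can cut $\mathcal X$ into exponentially or infinitely many intervals, each with its own solution branch. To use almost-everywhere regularity, we need to know that this does not happen.

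> **Question 1:** After a small random perturbation, is the size of the failure set polynomial in the dimension?

Algebraic counting does not answer this, because it counts all critical points and their number can be exponential in $m$. We show that the answer is yes. A bound on $\mathcal F$ leaves open what happens on $\mathcal F$ itself, and how to find it.

> **Question 2:** Do the responses at *every* $x$ admit a description of polynomial size?

> **Question 3:** Can the failure set be located, and regularity certified elsewhere, with few lower-level solves?

We answer Question 2 positively for fixed $n$, and Question 3 for $n=1$.

### 1.1 Related work

**Generic regularity.** Spingarn and Rockafellar (1979) proved almost sure nondegeneracy of a single nonlinear program, and Jiang et al. (2026) gave the parametric version. Jongen et al. (1986) classified the generic singularities of one-parameter families. Jongen and Shikhman (2012) described the generic structure of their global minimizers, and Guddat et al. (1990) developed path following with jumps. These results do not bound the number of singularities. Quantitative Sard theorems (Yomdin, 1983) need smoothness that grows with the dimension and do not give constants polynomial in it. Tube estimates for algebraic ill-posed sets (Bürgisser et al., 2008) depend on their degree, which is exponential here.

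**Complexity of solution maps.** In the worst case, smooth bilevel problems encode arbitrary lower semicontinuous minimization (Bolte et al., 2024). One parameter already permits exponentially many pieces (Gärtner et al., 2012) and NP-hardness (Sugishita and Carvalho, 2025). Polynomial bounds after perturbation are known for parametric linear programs (Spielman and Teng, 2004; Kelner and Spielman, 2006; Bach and Huiberts, 2025), for the Lasso (Li and Singer, 2018), and for binary problems with linear objectives (Beier and Vöcking, 2006; Moitra and O'Donnell, 2012). These results use polyhedral or discrete structure. For general nonconvex objectives, Suggala and Netrapalli (2020) bound the expected *displacement* of a randomly tilted global minimizer. That controls large jumps, but not the number of small jumps or the failures of SCSC and SOSC. We know of no earlier bound, polynomial in the dimension, on the number of pieces for general smooth nonconvex programs.

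**Borrowed tools.** Our coordinates are those of Minty (1962), applied to contact sets of paraboloids as in the Aleksandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995). The multiplier formula is due to Glad and Polak (1979). We compare volumes with the continuous Kneser–Poulsen theorem of Csikós (1998). Proposition 2.3 is a quantitative form of the rigidity theorem of Jiang et al. (2026, Theorem 2.1).

### 1.2 Contributions

- We bound the probability of being near a failure (Theorem 2.1), and deduce polynomial bounds on the number of smooth pieces along a curve and on the surface area of $\mathcal F$ (Corollary 2.2). The underlying result bounds the $C^2$ distance from a randomly perturbed nonconvex program to the nearest irregular one (Theorem 2.4).
- For fixed $n$, we show that a list of polynomial expected length contains the active set and the approximate location of every global minimizer at every $x$ (Theorem 3.1).
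- We give a test that certifies regularity on a whole interval with two global solves, and analyze bisection based on it (Theorem 3.2).
- We show that the rate $\nu^{-2}$ is optimal and that the main hypotheses cannot be dropped (Section 4). In particular, under the perturbation of Jiang et al. (2026), the number of pieces can be infinite for every outcome.

## 2 The Size of the Failure Set

### 2.1 Perturbation model and standing assumption

Fix $0<\nu\le1$. Draw $(b,c)$ uniformly from $[0,\nu]^m\times[0,\nu]$, and replace $g$ by

$$
\widetilde g(x,y)=g(x,y)+b^\top y+\frac c2\|y\|^2 .
$$

We call $b$ the *tilt* and $c$ the *ridge*. The constraints are unchanged. From now on, $\mathcal F$ and $y^*$ refer to the perturbed problem. Write

$$
A=D_yh\in\mathbb R^{k\times m},\qquad Q=AA^\top+\operatorname{diag}(h)^2 .
$$

Since $v^\top Qv=\|A^\top v\|^2+\sum_ih_i^2v_i^2$, LICQ holds at a feasible point exactly when $Q\succ0$ there.

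**Assumption 2.1.** The set $\mathcal X$ is compact and convex, and $g,h_1,\dots,h_k$ are $C^3$ near $\mathcal X\times\mathbb R^m$. There are $L\ge1$ and a closed ball $\mathcal D\subset\mathbb R^m$, centered at $0$ and of radius at most $L$, such that for every $x\in\mathcal X$:

1. $\mathcal Y(x)$ is nonempty, and all points within distance $1$ of it lie in $\mathcal D$.
2. On $\mathcal D$, the derivatives $D_y^j$ ($0\le j\le3$) and $D_xD_y^j$ ($0\le j\le2$) of $g$ and of each $h_i$ have operator norm at most $L$.
3. $Q(x,y)\succeq I/L$ for all $y\in\mathcal Y(x)$.

By compactness, such an $L$ exists whenever the feasible sets are nonempty, uniformly bounded, and satisfy LICQ. Unit boxes, balls, spheres and $\{0,1\}^m$ satisfy the conditions on the constraints with $L=O(m)$.

We call a quantity *moderate* if it is at most $(2mkL)^{C_0}$ for an absolute constant $C_0$. The letter $K$ denotes a moderate constant that may change from line to line; $K_0$, $K'$ and the like denote fixed ones. They depend only on $m,k,L$, and never on $n$ or $\nu$.

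### 2.2 The main bound

**Theorem 2.1 (Distance to the failure set).** *Suppose Assumption 2.1 holds. For every $x_0\in\mathcal X$ and $\epsilon>0$,*

$$
\mathbb P\big(\operatorname{dist}(x_0,\mathcal F)\le\epsilon\big)\le\frac{K\epsilon}{\nu^2}.
$$

The bound is exactly linear in $\epsilon$, which is what lets us count failures. A bound of order $\epsilon\log(1/\epsilon)$ would not even show that they are finite in number.

**Corollary 2.2 (Polynomially many pieces).** *Suppose Assumption 2.1 holds. The set $\mathcal F$ is closed. On its complement, $y^*$ is $C^2$ and has locally constant active set. Moreover:*

1. *For every fixed curve $\Gamma\subset\mathcal X$ of finite length $|\Gamma|$,*
$$\mathbb E\,\#(\Gamma\cap\mathcal F)\le K|\Gamma|/\nu^2.$$
2. *If $\mathcal X$ has interior points, then $\mathbb E\,\mathcal H^{n-1}(\mathcal F)\le C_nK\operatorname{vol}(\mathcal X)/\nu^2$, where $\mathcal H^{n-1}$ is Hausdorff measure and $C_n$ depends only on $n$.*

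Thus for $\mathcal X=[0,1]$ and $f\in C^2$, the hyperfunction $f(x,y^*(x))$ consists of at most $1+K/\nu^2$ smooth pieces in expectation. On each piece, all three regularity conditions hold at the response for every $x$.

**Example 2.1.** Let $\mathcal Y=\{0,1\}^m$, described by $y_i(y_i-1)=0$, and let $g=(x-\sum_j2^{-j}y_j)^2$ on $\mathcal X=[0,1]$. The unperturbed response has $2^m$ pieces. After perturbation it has $\operatorname{poly}(m)/\nu^2$ pieces in expectation.

### 2.3 Reduction to a single problem

The proof has two stages. The first turns a change of $x$ into a small change of the objective on a fixed feasible set.

**Definition 2.1.** A function $\chi$ of class $C^2$ near a set $\mathcal Y$ is *$\delta$-small* on $\mathcal Y$ if, for all $y,y'\in\mathcal Y$,

$$
\|\nabla\chi(y)\|\le\delta,\qquad|\chi(y')-\chi(y)-\nabla\chi(y)^\top(y'-y)|\le\delta\|y'-y\|^2 .
$$

**Proposition 2.3 (Quantitative rigidity).** *Suppose Assumption 2.1 holds. There is a moderate $K_0$ with the following property. If $x_0,x\in\mathcal X$ and $\|x-x_0\|\le\epsilon\le1/K_0$, then there is a $C^2$ diffeomorphism $\Theta$, defined near $\mathcal Y(x_0)$, that maps $\mathcal Y(x_0)$ onto $\mathcal Y(x)$. It preserves active sets and moves points by at most $K_0\epsilon$. For every outcome $(b,c)$, the function*

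$$\chi=\widetilde g(x,\Theta(\cdot))-\widetilde g(x_0,\cdot)$$

*is $K_0\epsilon$-small on $\mathcal Y(x_0)$. The problem at $x$ is regular if and only if minimizing $\widetilde g(x_0,\cdot)+\chi$ over $\mathcal Y(x_0)$ is regular.*

The map $\Theta$ is the flow of a vector field that preserves the sign of every constraint. See Appendix B.1.

The second stage handles all small changes at once, including those chosen after the noise is revealed.

**Theorem 2.4 (Robust regularity).** *Suppose Assumption 2.1 holds, and fix $x_0\in\mathcal X$ and $\delta>0$. Outside an event of probability at most $K\delta/\nu^2$, minimizing $\widetilde g(x_0,\cdot)+\chi$ over $\mathcal Y(x_0)$ is regular for every $\delta$-small $\chi$.*

The idea is to replace $b$ by $p=b-\tau y$, where $y$ is a global minimizer and $\tau$ is of order $\nu/(mL)$. The minimizer and its multiplier are Lipschitz functions of $p$. The cube of tilts grows in volume by only a constant factor, which is why nothing exponential in $m$ appears.

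In these coordinates, a tie between two minimizers opens into a segment. There are three cases:

- A long segment crosses a fixed grid.
- A short segment between different active sets crosses a wall associated with one constraint.
- A short segment within one active set crosses a level set of a reduced Hessian eigenvalue. The level is determined by $c$, so it is random.

Failures of SCSC and SOSC lie on the same walls and level sets. We bound the volumes of neighborhoods of these three kinds of sets, and transfer the bounds back to $b$ with the Kneser–Poulsen theorem. Brouwer's theorem then deals with $\chi$. Appendices B.2–B.4 contain the details.

## 3 Responses at Every $x$, and Their Computation

### 3.1 A short list of responses

The next result includes the points of $\mathcal F$. It needs only the tilt, so it applies with $c=0$.

**Theorem 3.1 (List of responses).** *Suppose Assumption 2.1 holds. Fix $c\in[0,\nu]$ and $0<r\le\nu$, and draw $b$ uniformly from $[0,\nu]^m$. There is a list of pairs $(J,\hat y)$, depending on $b$, of expected length at most*

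$$
2e^7\Big(1+\frac{K\operatorname{diam}\mathcal X}{\nu r}\Big)^n,
$$

*with the following property. For every $x\in\mathcal X$ and every global minimizer $y$ at $x$, some pair in the list has $J$ equal to the active set of $y$ and $\|y-\hat y\|\le r$.*

Taking $r=\nu$ shows that, for fixed $n$, the expected number of active sets that are ever optimal is polynomial. The proof pushes the regions of different active sets apart and compares their total volume with that of a cube. See Appendix B.5.

### 3.2 Certified computation of the solution map

A *global solve* returns a global minimizer of $g(x,y)+b'^\top y+\frac{c'}2\|y\|^2$ over $\mathcal Y(x)$, for given $(x,b',c')$. We count global solves, and treat arithmetic and derivative evaluations as exact. The following test takes a center $x_0$ and a radius $\epsilon$, and uses a constant $K_*$.

1. Compute a global minimizer $y$ of the perturbed problem at $x_0$, with multiplier $\lambda$ and active set $J$. Let $\sigma$ be the least eigenvalue of the Lagrangian Hessian on $\ker A_J$, with $\sigma=\infty$ if this space is zero. Put
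$$\gamma=\min\Big\{1,\ \sigma,\ \min_{i\in\mathcal I}\big(\lambda_i-h_i(x_0,y)\big)\Big\}.$$
Reject if $\gamma<K_*\epsilon$.
2. Put $s=K_*\epsilon/\gamma$ and minimize $\widetilde g(x_0,\cdot)-\frac s2\|\cdot-y\|^2$ over $\mathcal Y(x_0)$. Accept if $y$ attains the minimum, and reject otherwise.

On $\mathcal X=[0,1]$, test the whole interval, and recursively halve and test rejected intervals until their length is $2^{-N}$.

**Theorem 3.2 (Certified bisection).** *Suppose Assumption 2.1 holds with $\mathcal X=[0,1]$, and let $N\ge1$. For a suitable moderate $K_*$:*

1. *For every outcome $(b,c)$, each accepted interval is disjoint from $\mathcal F$. At each of its points $x$, Newton's method on the KKT equations for $J$, started at $(y,\lambda_J)$, converges quadratically to $y^*(x)$ and its multiplier.*
2. *The expected number of global solves is at most $KN^2/\nu^5$. The expected number of rejected intervals of length $2^{-N}$ is at most $KN/\nu^5$.*

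Polynomially many global solves therefore determine the response outside a set of exponentially small expected measure. The proof is in Appendix B.6.

## 4 Sharpness of the Bound and of the Hypotheses

**Counterexample 4.1 (The exponent of $\nu$).** Let $\nu\le1/10$, $\mathcal X=[0,1]$, $\mathcal Y=[-1,1]$, and

$$
g(x,y)=\nu y^2+4\nu^3\cos(y/\nu)-\nu\sin(x/\nu)\,y .
$$

Assumption 2.1 holds with an absolute constant $L$. Put $\kappa=2\nu+c\in[2\nu,3\nu]$. Let $y_j$ be any integer multiple of $2\pi\nu$ in $[-1/3,0]$. Whenever $\nu\sin(x/\nu)=b+\kappa y_j$, the perturbed objective equals, up to a constant,

$$
\tfrac\kappa2(y-y_j)^2+4\nu^3\cos\big((y-y_j)/\nu\big).
$$

This function is symmetric about $y_j$ and has negative second derivative there. Its minimizers lie within $3\nu$ of $y_j$, so they are feasible, and there are at least two. Since $b+\kappa y_j\in[-\nu,\nu]$, each $y_j$ gives a tie in each period of the sine. For every outcome,

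$$\#\mathcal F\ge\frac1{6\pi\nu}\Big\lfloor\frac1{2\pi\nu}\Big\rfloor .$$

So $\nu^{-2}$ is optimal in Theorem 2.1 and Corollary 2.2.

For the next two examples, choose $\phi\in C^\infty(\mathbb R)$ with $\phi'(0)=0$ and $0\le\phi''\le1$, such that $\phi''$ vanishes exactly at $0$ and on the intervals $I_j=[4^{-j}/2,\,4^{-j}]$, $j\ge1$. The numbers $\phi'(4^{-j})$ are distinct. Let $\mathcal X=[0,2]$ and let $\nu$ be small. We also allow the constraint shifts $h_i+a_i$, with $a_i\in[0,\nu]$, used by Jiang et al. (2026).

**Counterexample 4.2 (The ridge is needed).** Let $g=\phi(y)-xy$ on $[-1,1]$, and set $c=0$. At $x=b+\phi'(4^{-j})$ the whole interval $I_j$ is optimal. The response has infinitely many jumps for every $(a,b)$.

**Counterexample 4.3 (LICQ at almost every $x$ is not enough).** Minimize $-y$ subject to $-1\le y\le1$ and $h_3=\phi'(y)-x\le0$. The point $y=-1/2$ satisfies Slater's condition uniformly, and LICQ fails at only countably many $x$. The perturbed objective is decreasing, so the response is the largest feasible $y$. For every $(a,b,c)$, it jumps at all the points $x=a_3+\phi'(4^{-j})$.

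**Counterexample 4.4 (Local minimizers).** Let $y_0\in[0,3]$ and $y_1,\dots,y_d\in\{0,1\}$, and put $g=\frac12(y_0-x+\sum_{j\ge1}2^{-j}y_j)^2$ on $\mathcal X=[0,2]$. Each binary vector carries a branch of local minimizers. That branch violates SCSC at $x=b_0+\sum_{j\ge1}2^{-j}y_j$. So local minimizers have $2^d$ failure points for every $(b,c)$.

## 5 Conclusion

Under LICQ, a random tilt and a single random ridge reduce the singularities of a smooth nonconvex global solution map to a set of polynomial size. Uniqueness, SCSC and SOSC need not be assumed: along a curve they fail at polynomially many points in expectation, and they can be certified away from those points.

We have not optimized the degree of $K$, and a single global solve can still be NP-hard. For $n\ge2$ we bound the surface area of $\mathcal F$ and the number of active sets, but not the number of components of $\mathcal X\setminus\mathcal F$. We also leave open whether the Mangasarian–Fromovitz condition, which fails in Counterexample 4.3, can replace LICQ.

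## Appendix A. Notation and Auxiliary Results

We write $E^{+\epsilon}$ for the open Euclidean $\epsilon$-neighborhood of a set $E$. Active sets include $\mathcal E$. At a feasible point with active set $J$, the matrix $A_JA_J^\top$ is a principal submatrix of $Q$. Hence $A_JA_J^\top\succeq I/L$ and $|J|\le m$.

**Theorem A.1 (Csikós, 1998).** *If finitely many balls in $\mathbb R^m$ move continuously and no distance between their centers ever decreases, then the volume of their union does not decrease.*

We also use four standard facts.

**(F1) Multipliers.** At a KKT point with objective gradient $v$, we have $v+A^\top\lambda=0$ and $\operatorname{diag}(h)^2\lambda=0$. Therefore $\lambda=-Q^{-1}Av$. On feasible pairs $(x,y)$ and moderate $v$, this expression has a moderate Lipschitz constant in $(x,y,v)$, by the identity $Q^{-1}-Q'^{-1}=Q^{-1}(Q'-Q)Q'^{-1}$.

**(F2) Second-order conditions.** At a local minimizer satisfying LICQ, the Lagrangian Hessian is positive semidefinite on $\ker A_J$. If SCSC also holds, then SOSC is equivalent to local quadratic growth of the objective on the feasible set.

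**(F3) Reduced Hessians.** Let $H$ be symmetric, let $H$ and $A_J$ have moderate norms, and let $A_JA_J^\top\succeq I/(2L)$. Put

$$
\Pi=I-A_J^\top(A_JA_J^\top)^{-1}A_J,\qquad\psi(H,A_J)=\lambda_{\min}\big(\Pi H\Pi+2(I-\Pi)\big).
$$

The function $\psi$ has a moderate Lipschitz constant. It is a lower bound for the least eigenvalue of $H$ on $\ker A_J$, and equals that eigenvalue if either is below $2$. If $\psi\ge\theta$ with $0<\theta\le1$, then

$$
\left\|\begin{pmatrix}H&A_J^\top\\A_J&0\end{pmatrix}^{-1}\right\|\le K/\theta .
$$

To check this, solve first for the component orthogonal to $\ker A_J$, then for the component in $\ker A_J$, and then for the multiplier. Only the second step divides by $\theta$.

**(F4) Inverse function theorem.** Let $G$ be $C^1$ on the open ball $V$ of radius $r$ about $z_0$. Suppose $\|DG(z_0)^{-1}\|\le\kappa$ and $\|DG-DG(z_0)\|\le1/(2\kappa)$ on $V$. Then $G$ is a diffeomorphism of $V$ onto its image, and its inverse is $2\kappa$-Lipschitz. The image contains the open ball of radius $r/(2\kappa)$ about $G(z_0)$.

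## Appendix B. Detailed Proofs

### B.1 Proof of Proposition 2.3

**Step 1 (The flow).** Put $x_s=x_0+s(x-x_0)$ for $0\le s\le1$. Wherever $Q(x_s,y)$ is invertible, define

$$
\zeta=Q^{-1}D_xh\,(x-x_0),\qquad V=-A^\top\zeta .
$$

Along a solution of $\dot y_s=V(s,y_s)$ we have

$$\frac{d}{ds}h(x_s,y_s)=(Q-AA^\top)\zeta=\operatorname{diag}(h)^2\zeta .$$

Hence

$$
h_i(x_s,y_s)=h_i(x_0,y_0)\exp\Big(\int_0^sh_i\zeta_i\Big).\tag{B.1}
$$

A trajectory through a feasible point therefore stays feasible in both time directions and keeps its active set. The set of feasible pairs $(s,y)$ is compact and $Q\succeq I/L$ on it, so these trajectories exist on all of $[0,1]$. The time-one map $\Theta$ sends $\mathcal Y(x_0)$ onto $\mathcal Y(x)$.

**Step 2 (Estimates).** The matrix $Q$ has a moderate Lipschitz constant. So there is $r_0\le1/2$, with $1/r_0$ moderate, such that $Q(x_s,\cdot)\succeq I/(2L)$ on $\mathcal Y(x_0)^{+2r_0}$ whenever $\epsilon\le r_0$. On that set, $V$, $D_yV$ and $D_y^2V$ have norm at most $K\epsilon$.

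For $K_0$ large, trajectories starting in $\mathcal Y(x_0)^{+r_0}$ stay in that set. The variational equations then bound $\Theta-\mathrm{id}$ and its first two derivatives by $K\epsilon$ on $\mathcal Y(x_0)^{+r_0}$. By the chain rule and Assumption 2.1(2), the same holds for $\chi$, $\nabla\chi$ and $\nabla^2\chi$.

The second inequality of Definition 2.1 follows from Taylor's theorem when $\|y'-y\|<r_0$. When $\|y'-y\|\ge r_0$, it follows from the bounds on $\chi$ and $\nabla\chi$.

**Step 3 (Regularity).** The map $\Theta$ matches the global minimizers of the two problems. By (B.1), it multiplies each constraint by a positive $C^2$ function, so it preserves the signs of the multipliers. It also preserves local quadratic growth. By (F2), it preserves regularity. ∎

### B.2 Coordinates for a fixed problem

Fix $x_0$ and omit it from the notation. For any $b\in\mathbb R^m$ and $c\in\mathbb R$, let $g_{b,c}=g+b^\top y+\frac c2\|y\|^2$, and let $S(b,c)$ be its set of global minimizers on $\mathcal Y$. Adding two optimality inequalities gives

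$$
y\in S(b,c),\ y'\in S(b',c)\ \Longrightarrow\ \langle b-b',y-y'\rangle\le0.\tag{B.2}
$$

Adding $\frac s2\|\cdot-y\|^2$ to the objective gives

$$
y\in S(b,c),\ s\ge0\ \Longrightarrow\ y\in S(b-sy,c+s).\tag{B.3}
$$

Set

$$
t=\frac{\nu}{\lceil3mL\rceil},\qquad\beta=\frac t{2m^2L},\qquad\Omega_j=\Big[-\frac{j\nu}m,\ \nu+\frac{j\nu}m\Big]^m .
$$

Then $\operatorname{vol}\Omega_j\le e^{2j}\nu^m$, and a displacement of at most $\nu/m$ takes $\Omega_j$ into $\Omega_{j+1}$.

Fix $c_0\in[-1,1]$ and call $[c_0,c_0+t]$ the *window*. Put $\bar c=c_0+3t$. For $c$ in the window, write $\tau=\bar c-c\in[2t,3t]$. Define the compact sets

$$
\begin{aligned}
P&=\{p\in\Omega_2:\ y\in S(p+2ty,\,c_0+t)\text{ for some }y\},\\
\widehat P&=\{p\in\Omega_3:\ y\in S(p+ty,\,c_0+2t)\text{ for some }y\}.
\end{aligned}
$$

By (B.3), $P\subset\widehat P$, with the same $y$. These sets depend on the window but not on $c$. Finally, put

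$$\mu(y,p)=-Q(y)^{-1}A(y)\big(\nabla g(y)+\bar cy+p\big).$$

**Lemma B.1 (Lipschitz coordinates).** *For $p\in\widehat P$, the point $y=Y(p)$ in the definition is unique, and*

$$
t\|Y(p)-Y(p')\|^2\le-\langle p-p',Y(p)-Y(p')\rangle .\tag{B.4}
$$

*So $Y$ is $1/t$-Lipschitz. The map $\Lambda(p)=\mu(Y(p),p)$ is $M$-Lipschitz for some $M\geq 1$ with $tM$ moderate.*

*If $c$ is in the window, $b\in\Omega_1$ and $y\in S(b,c)$, then $p=b-\tau y$ lies in $P$. Moreover, $Y(p)=y$ and $\Lambda(p)$ is the multiplier of $y$.*

**Proof.** Apply (B.2) with $b=p+ty$ and $b'=p'+ty'$ to get (B.4) and uniqueness. The bound on $\Lambda$ follows from (F1). For the last statement, use (B.3) with $s=\tau-2t$, the bound $\|\tau y\|\le\nu/m$, and the identity $\nabla g_{b,c}(y)=\nabla g(y)+\bar cy+p$. ∎

For $i\in\mathcal I$, the map $w_i(p)=-\nabla h_i(Y(p))$ on $\widehat P$ is $L/t$-Lipschitz and has norm at most $L$. Extend it to $\mathbb R^m$ with both bounds, by Kirszbraun's theorem followed by projection onto the ball of radius $L$.

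**Lemma B.2 (Raising multipliers).** *Let $p\in P$, let $J'\subset\mathcal I$ consist of constraints active at $Y(p)$, and let $0\le s\le\beta$. Then $p'=p+s\sum_{i\in J'}w_i(p)$ lies in $\widehat P$, and*

$$Y(p')=Y(p),\qquad\Lambda(p')=\Lambda(p)+s\mathbf 1_{J'} .$$

**Proof.** Put $y=Y(p)$. For $y'\in\mathcal Y$ and $i\in J'$, Taylor's theorem gives $\nabla h_i(y)^\top(y'-y)\le\frac L2\|y'-y\|^2$. Since $smL\le t$, the function

$$y'\mapsto(p'-p)^\top(y'-y)+\tfrac t2\|y'-y\|^2$$

is nonnegative on $\mathcal Y$. Adding it to $g_{p+2ty,c_0+t}$ shows that $y\in S(p'+ty,c_0+2t)$. Also $\|p'-p\|\le t\le\nu/m$. The multiplier is read from the stationarity equation. ∎

For $c$ in the window, call $b-\tau\operatorname{conv}S(b,c)$ the *fiber* of $b$.

**Lemma B.3 (Returning to the tilt).** *Fix $c$ in the window. If the fiber of every $b\in B$ meets $W$, then $\operatorname{vol}B^{+\epsilon}\le\operatorname{vol}W^{+\epsilon}$ for all $\epsilon>0$.*

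**Proof.** For each $b\in B$, choose $\bar y_b\in\operatorname{conv}S(b,c)$ with $b-\tau\bar y_b\in W$. Averaging (B.2) gives $\langle b-b',\bar y_b-\bar y_{b'}\rangle\le0$. So the distances between the points $b-s\bar y_b$ are nondecreasing for $s\in[0,\tau]$. Theorem A.1 proves the claim for finite subsets of $B$. Exhaust a countable dense subset of $B$ to conclude. ∎

Let $P_J$ be the set of $p\in P$ for which $Y(p)$ has active set $J$, and define

$$T_J(q)=q+\beta\sum_{i\in J\cap\mathcal I}w_i(q).$$

**Lemma B.4 (Separating active sets).** *Tile $\Omega_3$ by congruent cubes $C$ of side $\alpha$, and let $P_{J,C}=P_J\cap T_J^{-1}(C)$. If $\epsilon\le\min\{\beta/(4M),\alpha/(4m)\}$, then*

$$\sum_{J,C}\operatorname{vol}P_{J,C}^{+\epsilon}\le2e^7\nu^m .$$

*In particular, $\sum_J\operatorname{vol}P_J^{+\epsilon}\le2e^7\nu^m$ for $\epsilon\le\beta/(4M)$.*

**Proof.** The map $T_J-\mathrm{id}$ is $1/(2m)$-Lipschitz. Hence $T_J$ is $2$-Lipschitz and multiplies volumes by at least $(1-\frac1{2m})^m\ge\frac12$. Therefore

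$$\operatorname{vol}P_{J,C}^{+\epsilon}\le2\operatorname{vol}(T_JP_{J,C})^{+2\epsilon}.$$

By Lemma B.2, on $T_JP_J$ we have $\Lambda_i\ge\beta$ for $i\in J\cap\mathcal I$ and $\Lambda_i=0$ for $i\notin J$. So the sets $T_JP_J$ are at mutual distance at least $\beta/M\ge4\epsilon$.

For fixed $C$, the sets $(T_JP_{J,C})^{+2\epsilon}$ are thus disjoint subsets of $C^{+2\epsilon}$. That set has volume at most $(\alpha+4\epsilon)^m\le e\operatorname{vol}C$. Sum over $C$. The last claim is the case of a single cube. ∎

**Lemma B.5 (Sets displaced by a flow).** *Let $\varphi_u$ be the flow of $w_i$, let $Z\subset\Omega_3$ be Borel, and let $u_0>0$ and $0<u_1\le\beta$. If $\varphi_u(Z)\cap Z=\emptyset$ for $u_0\le u\le u_1$, then*

$$\operatorname{vol}Z\le2e^8\nu^mu_0/u_1.$$

**Proof.** The sets $\varphi_{ju_0}(Z)$, for integers $0\le j\le u_1/u_0$, are disjoint subsets of $\Omega_4$. There are more than $u_1/u_0$ of them. By Gronwall's inequality, each has volume at least $e^{-mL\beta/t}\operatorname{vol}Z\ge\frac12\operatorname{vol}Z$. ∎

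### B.3 Proof of Theorem 2.4

Let $\mathcal B_c$ be the set of $b$ for which minimizing $g_{b,c}$ over $\mathcal Y$ is not regular. Steps 1–4 prove that, for every window and every $\epsilon>0$,

$$
\frac1t\int_{c_0}^{c_0+t}\operatorname{vol}\big(\Omega_0\cap\mathcal B_c^{+\epsilon}\big)\,dc\le K\epsilon\,\nu^{m-2}.\tag{B.5}
$$

Put

$$\rho=\min\Big\{\frac{\beta}{16M},\ \frac{t^2}{8K'^2}\Big\},$$

where $K'$ is chosen in Step 3 without reference to $\rho$. Since $\nu^2/\rho$ is moderate, it suffices to treat $\epsilon\le\rho$.

**Step 1 (Long segments).** Tile $\Omega_2$ by cubes of side $\alpha\in[\rho/(2\sqrt m),\rho/\sqrt m]$, and let $W_0$ be the union of their boundaries. Every segment in $\Omega_2$ of length at least $\rho$ meets $W_0$. Adding the volumes of the slabs around the grid hyperplanes gives

$$\operatorname{vol}W_0^{+\epsilon}\le\frac{4m\epsilon}\alpha\operatorname{vol}\Omega_3\le K\epsilon\,\nu^{m-2}.$$

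**Step 2 (A wall for each inequality).** Fix $i\in\mathcal I$, and define the compact sets

$$P^{\rm act}=\{p\in P:h_i(Y(p))=0\},\qquad P^{\rm zero}=\{p\in P:\Lambda_i(p)=0\}.$$

If either is empty, put $W_i=\emptyset$. Otherwise define

$$
\omega(q)=\max\big\{s-2M\|q-p-sw_i(p)\|:\ p\in P^{\rm act},\ 0\le s\le\beta\big\}.
$$

This function is $2M$-Lipschitz and is nonnegative on $P^{\rm act}$. For $p$ and $s$ as in the maximum and $q'\in P^{\rm zero}$, Lemmas B.1 and B.2 give

$$
s\le\Lambda_i(p+sw_i(p))\le M\|q'-p-sw_i(p)\|.\tag{B.6}
$$

Thus $\omega\le0$ on $P^{\rm zero}$. Put

$$W_i=\{q:\ \omega(q)=0,\ \operatorname{dist}(q,P^{\rm zero})\le\rho\}.$$

Every segment of length less than $\rho$ from $P^{\rm act}$ to $P^{\rm zero}$ meets $W_i$. This includes a single point lying in both sets.

Let $q\in Z=W_i^{+\epsilon}$, and note that $Z\subset\Omega_3$. Then $|\omega(q)|<2M\epsilon$ and $\operatorname{dist}(q,P^{\rm zero})\le2\rho$. Let $(p,s)$ attain $\omega(q)$, and put $d=\|q-p-sw_i(p)\|$. We have $2Md\le s+2M\rho$, and (B.6) gives $s\le Md+2M\rho$. Hence

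$$s\le6M\rho\le\beta/2,\qquad2Md\le8M\rho\le\beta/2 .$$

By Lemma B.2, $w_i$ is constant on the segment $p+[0,\beta]w_i(p)$, so this segment is a trajectory of the flow $\varphi$ of $w_i$. For $0\le u\le\beta/2$, Gronwall's inequality yields

$$\|\varphi_u(q)-p-(s+u)w_i(p)\|\le e^{Lu/t}d\le(1+2Lu/t)\,d .$$

Using the pair $(p,s+u)$ in the definition of $\omega$, we get

$$\omega(\varphi_u(q))\ge\omega(q)+u-\beta Lu/t\ge\omega(q)+u/2 .$$

So $\varphi_u(Z)\cap Z=\emptyset$ for $8M\epsilon\le u\le\beta/2$. By Lemma B.5,

$$\operatorname{vol}W_i^{+\epsilon}\le32e^8M\epsilon\,\nu^m/\beta\le K\epsilon\,\nu^{m-2}.$$

**Step 3 (A level set for each active set).** Fix $J$ with $P_J\ne\emptyset$. For $z=(y,\lambda_J)$, put

$$
G(z)=\big(\nabla g(y)+\bar cy+A_J(y)^\top\lambda_J,\ h_J(y)\big),\qquad H(z)=\nabla^2g(y)+\bar cI+\sum_{i\in J}\lambda_i\nabla^2h_i(y).
$$

For $p\in P_J$, the point $z(p)=(Y(p),\Lambda_J(p))$ satisfies $G(z(p))=(-p,0)$. By (F2), applied with ridge $c_0+t$, we have $H(z(p))\succeq2tI$ on $\ker A_J$. Hence $\|DG(z(p))^{-1}\|\le K/t$ by (F3). On the unit ball about $z(p)$, the Jacobian $DG$ has a moderate Lipschitz constant.

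By (F4) and Lemma B.1, we can choose a moderate $K'\ge1$ with the following properties. Here $V_p$ is the open ball of radius $t/K'$ about $z(p)$.

- On $V_p$ we have $A_JA_J^\top\succeq I/(2L)$, and $G$ has a $C^1$ inverse with Lipschitz constant $K'/t$.
- $G(V_p)$ contains the open ball of radius $(t/K')^2$ about $(-p,0)$.
- The map $z(\cdot)$ is $K'/t$-Lipschitz on $P_J$.

For $\|q-p\|<2\rho$, let $z_p(q)\in V_p$ solve $G(z)=(-q,0)$. If also $\|q-p'\|<2\rho$ with $p'\in P_J$, then

$$\|z_{p'}(q)-z(p)\|\le6\rho K'/t<t/K'.$$

So $z_{p'}(q)\in V_p$, and $z_{p'}(q)=z_p(q)$. The local solutions therefore define a single $C^1$ map $z_J=(y_J,\lambda_J)$ on $U_J=P_J^{+2\rho}$, which extends $z(\cdot)$.

Let $\psi_J(q)$ be $\psi(H,A_J)$ evaluated at $z_J(q)$. This function is locally $K/t$-Lipschitz and does not depend on $c$. Define

$$W_{J,c}=\{q\in P_J^{+\rho}:\ \psi_J(q)=\bar c-c\}.$$

Every $q\in W_{J,c}^{+\epsilon}$ lies in $U_J$ and satisfies $|\psi_J(q)-\bar c+c|\le K\epsilon/t$. By Fubini's theorem and Lemma B.4,

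$$
\frac1t\int_{c_0}^{c_0+t}\sum_J\operatorname{vol}W_{J,c}^{+\epsilon}\,dc\le\frac{2K\epsilon}{t^2}\sum_J\operatorname{vol}U_J\le K\epsilon\,\nu^{m-2}.
$$

Now let $b\in\Omega_1$, let $y\in S(b,c)$ have active set $J$, and put $p=b-\tau y$. The Lagrangian Hessian of $g_{b,c}$ at $y$ is $H(z(p))-\tau I$, and $\tau\le1$. Hence $\psi_J(p)\ge\tau$. If SOSC fails at $y$, then equality holds and $p\in W_{J,c}$.

Suppose next that $y'\ne y$ is another minimizer with active set $J$, and that $p'=b-\tau y'$ satisfies $\|p'-p\|<\rho$. We claim that $[p,p']$ meets $W_{J,c}$. Otherwise, by continuity, $\psi_J>\tau$ on the whole segment. Differentiating $G(z_J(q))=(-q,0)$ along it gives

$$
H\dot y+A_J^\top\dot\lambda=-\dot q,\qquad A_J\dot y=0.\tag{B.7}
$$

Taking the inner product with $\dot y$ gives $\psi_J\|\dot y\|\le\|\dot q\|$. Integration yields $\|y'-y\|<\|p'-p\|/\tau=\|y'-y\|$, a contradiction.

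**Step 4 (Every irregular fiber is met).** Let $b\in\mathcal B_c\cap\Omega_1$. If there are two minimizers $y\ne y'$, then the fiber of $b$ contains the segment $[b-\tau y,b-\tau y']\subset\Omega_2$.

- If the segment has length at least $\rho$, it meets $W_0$.
- If it is shorter and the active sets differ, some inequality $i$ is active at one end and has zero multiplier at the other. The segment meets $W_i$.
- If it is shorter and both active sets equal $J$, it meets $W_{J,c}$.

If the minimizer $y$ is unique, then SCSC or SOSC fails, and $b-\tau y$ lies in some $W_i$ or $W_{J,c}$ respectively.

Apply Lemma B.3 with $B=\mathcal B_c\cap\Omega_1$ and $W=W_0\cup\bigcup_iW_i\cup\bigcup_JW_{J,c}$. Since $\Omega_0\cap\mathcal B_c^{+\epsilon}\subset B^{+\epsilon}$, Steps 1–3 give (B.5).

**Step 5 (Arbitrary small changes).** We may assume $\delta\le1/4$. The variable $c-4\delta$ is uniform on an interval that splits into $\nu/t$ windows. By (B.5), outside an event of probability $K\delta/\nu^2$, the problem $g_{b',c-4\delta}$ is regular for all $b'$ in the closed ball of radius $5L\delta$ about $b$. Its unique minimizer $y(b')$ is then continuous on this ball.

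Let $\chi$ be $\delta$-small. The continuous map

$$b'\mapsto b+\nabla\chi(y(b'))+4\delta\,y(b')$$

sends the ball into itself. By Brouwer's theorem it has a fixed point $b'$. Put $y=y(b')$ and

$$\Delta=g_{b,c}+\chi-g_{b',c-4\delta}.$$

Then $\nabla\Delta(y)=0$, and $\Delta(y')-\Delta(y)\ge\delta\|y'-y\|^2$ for all $y'\in\mathcal Y$.

It follows that $y$ is the unique global minimizer of $g_{b,c}+\chi$, with quadratic growth. Its multiplier is the same as for $g_{b',c-4\delta}$, so SCSC holds. SOSC follows from (F2). ∎

### B.4 Proof of Theorem 2.1 and Corollary 2.2

For $\epsilon\le1/K_0$, Theorem 2.1 follows from Proposition 2.3 and Theorem 2.4 with $\delta=K_0\epsilon$. For larger $\epsilon$ it is trivial.

Consider parameters tending to a regular triple $(x,b,c)$. The feasible sets vary continuously by Proposition 2.3, so all global minimizers tend to the unique limiting one. Their multipliers converge by (F1), and SCSC then fixes their active set. The implicit function theorem gives uniqueness and $C^2$ dependence, and SOSC persists by (F3). So regularity is an open condition in $(x,b,c)$. This proves the first assertions of the corollary, as well as the measurability of the sets used above.

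For part 1, divide $\Gamma$ into $N$ arcs of equal length, and let $X_N$ count the arcs that meet $\mathcal F$. Theorem 2.1 gives $\mathbb EX_N\le K|\Gamma|/\nu^2$. Any finitely many distinct points lie in distinct arcs for large $N$, so $\#(\Gamma\cap\mathcal F)\le\liminf_NX_N$. Apply Fatou's lemma.

For part 2, use the grid cubes of side $1/N$ that meet $\mathcal X$. There are $(1+o(1))N^n\operatorname{vol}\mathcal X$ of them, and each meets $\mathcal F$ with probability at most $K\sqrt n/(N\nu^2)$. If $X_N$ counts those that do, then $\mathcal H^{n-1}(\mathcal F)\le C_n\liminf_NN^{1-n}X_N$. Apply Fatou's lemma again. ∎

### B.5 Proof of Theorem 3.1

**Step 1 (A list near one point).** Fix $x_0$, and use Appendix B.2 with $c_0=c$. Tile $\Omega_3$ by cubes of side $\alpha\in[tr/(4\sqrt m),tr/(2\sqrt m)]$. Since $Y\circ T_J=Y$ on $P_J$, each set $Y(P_{J,C})$ has diameter at most $r/2$. Choose a point $\hat y_{J,C}$ in each nonempty one. Put

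$$\epsilon'=\min\{\beta/(4M),\ \alpha/(4m)\},\qquad\delta=\epsilon'/(4L).$$

Then $\delta\ge\nu r/K$, $2\delta\le t$ and $\delta\le r/2$.

Let $B_{J,C}$ be the set of tilts whose fiber, for the ridge $c+2\delta$, meets $P_{J,C}$. Put $(J,\hat y_{J,C})$ in the list when $b\in B_{J,C}^{+\epsilon'}$. By Lemmas B.3 and B.4, the expected length of this list is at most $2e^7$.

**Step 2 (Completeness).** Let $\|x-x_0\|\le\delta/K_0$. By Proposition 2.3, each global minimizer at $x$ has the form $\Theta(y)$, where $y$ minimizes $g_{b,c}+\chi$ for a $\delta$-small $\chi$. By Definition 2.1, $y$ also minimizes

$$y'\mapsto g_{b,c}(y')+\nabla\chi(y)^\top y'+\delta\|y'-y\|^2 .$$

Thus $y\in S(b',c+2\delta)$, where $b'=b+\nabla\chi(y)-2\delta y$ satisfies $\|b'-b\|\le3L\delta<\epsilon'$. In particular $b'\in\Omega_1$.

Let $J$ be the active set of $y$. By Lemmas B.1 and B.2, there is a cube $C$ with $b'\in B_{J,C}$ and $y\in Y(P_{J,C})$. So $(J,\hat y_{J,C})$ is listed. The point $\Theta(y)$ has active set $J$ and lies within $\delta+r/2\le r$ of $\hat y_{J,C}$.

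**Step 3 (Covering).** Cover $\mathcal X$ by at most $(1+2K_0\operatorname{diam}\mathcal X/\delta)^n$ balls of radius $\delta/K_0$ centered in $\mathcal X$, and merge their lists. ∎

### B.6 Proof of Theorem 3.2

**Step 1 (Correctness of the test).** In this step, $K$ does not depend on $K_*$. Suppose the test accepts, so that $s\le1$ and $\epsilon\le\gamma/K_*$. Take $K_*\ge K_0$, let $|x-x_0|\le\epsilon$, and let $y'=\Theta(y'')$ be any global minimizer at $x$. Acceptance and Proposition 2.3 give

$$\tfrac s2\|y''-y\|^2\le\chi(y)-\chi(y'')\le K\epsilon\|y''-y\|.$$

Hence $\|y'-y\|\le K\gamma/K_*$. By (F1), the multiplier $\lambda'$ of $y'$ satisfies $\|\lambda'-\lambda\|\le K\gamma/K_*$.

Choose $K_*$ moderate and sufficiently large. For $i\in\mathcal I$ we have $|\lambda_i+h_i(x_0,y)|\ge\gamma$, so this quantity keeps its sign at $(x,y',\lambda')$. Therefore $y'$ has active set $J$ and satisfies SCSC.

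By (F3), the reduced Hessian at $y'$ is at least $\gamma/2$, and the KKT Jacobian there has inverse of norm at most $K/\gamma$. The Jacobian has a moderate Lipschitz constant. So on a ball of radius $\gamma/K$ about $(y',\lambda'_J)$, the KKT equations have no other solution by (F4), and Newton's method converges quadratically. For $K_*$ large, this ball contains $(y,\lambda_J)$ and the KKT pair of every global minimizer at $x$. This proves part 1.

**Step 2 (Small complementarity margins).** Fix $x_0$ and a window. For $i\in\mathcal I$ and $\eta>0$, let

$$Z_i=\{p\in P:\ \Lambda_i(p)-h_i(Y(p))\le\eta\}.$$

We show that $\operatorname{vol}Z_i\le K\eta\,\nu^m/t^4$.

Suppose $p$ and $p'=\varphi_u(p)$ both lie in $Z_i$, where $\varphi$ is the flow of $w_i$ and $0<u\le\beta$. Write $y=Y(p)$ and $y'=Y(p')$. The bounds on $w_i$ give

$$p'=p-u\nabla h_i(y)+\xi,\qquad\|\xi\|\le L^2u^2/t,\qquad\|y'-y\|\le Lu/t .$$

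Taylor's theorem gives $\nabla h_i(y)^\top(y'-y)\le\eta+\frac L2\|y'-y\|^2$. Substituting into (B.4), we obtain

$$t\|y'-y\|^2\le u\eta+2L^3u^3/t^2 .$$

On the other hand, $AA^\top=Q-\operatorname{diag}(h)^2$ implies

$$\mu_i\big(y,p-u\nabla h_i(y)\big)=\Lambda_i(p)+u\big(1-h_i(y)^2(Q^{-1})_{ii}\big)\ge u(1-L\eta^2).$$

Compare this with $\mu_i(y',p')\le\eta$, using (F1), and divide by $u$:

$$
1\le\frac\eta u+L\eta^2+K\sqrt{\frac\eta{ut}+\frac u{t^3}}+\frac{Ku}t .
$$

For a large moderate $K''$, this is impossible when $K''\eta/t\le u\le t^3/K''$. Lemma B.5 gives the claimed bound.

**Step 3 (A joint tail bound).** By Theorem 2.1, the minimizer $y$ at $x_0$ is almost surely unique. Let $s^*$ be the largest $s\in[0,1]$ for which $y$ minimizes $g_{b,c}-\frac s2\|\cdot-y\|^2$. We claim that, for all $s,\eta>0$,

$$
\mathbb P(s^*\le s,\ \gamma\le\eta)\le Ks\eta/\nu^5 .\tag{B.8}
$$

Condition on a window, and let $R_c(p)=p+\tau Y(p)$. Let $E_c$ be the set of $p\in P$ for which $Y(p)\in S(R_c(p),c)$ and this minimizer has $s^*\le s$.

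For fixed $p$, by (B.3), the real numbers $c$ with $Y(p)\in S(p+(\bar c-c)Y(p),c)$ form a half-line $c\ge c^*(p)$, where $c^*(p)$ may be $-\infty$. Moreover, $s^*=\min\{1,c-c^*(p)\}$. Hence each $p$ lies in $E_c$ for a set of $c$ in the window of length at most $s$.

By (B.2), $R_c$ is $1$-Lipschitz on $E_c$, so it does not increase volume. On $P_J$ it agrees with the $C^1$ map $q\mapsto q+\tau y_J(q)$ from Appendix B.3. By (B.7), at a point of $E_c\cap P_J$ the Jacobian of that map has eigenvalues $1$ and $\sigma_j/(\tau+\sigma_j)$, where $\sigma_j\ge0$ are the reduced Hessian eigenvalues. Its determinant is therefore at most $\eta/t$ wherever $\sigma\le\eta$.

For each $c$, the tilts in the event (B.8) thus have volume at most

$$\sum_{i\in\mathcal I}\operatorname{vol}(E_c\cap Z_i)+\frac\eta t\operatorname{vol}E_c .$$

This also holds for $\eta\ge1$, since then $\eta/t\ge1$. Integrate over the window, divide by $t\nu^m$, and apply Step 2 and $\operatorname{vol}P\le e^4\nu^m$. This proves (B.8).

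**Step 4 (Counting tests).** The test rejects exactly when $s^*\gamma<\theta$, where $\theta=K_*\epsilon$. For $\theta<1$, this event is covered by the event $\{\gamma\le\theta\}$ together with the events

$$\{\gamma\le2^{-l},\ s^*\le2^{l+1}\theta\},\qquad l\ge0,\quad2^{-l}>\theta.$$

By (B.8), each has probability at most $K\theta/\nu^5$.

A fixed interval of length $2^{-j}$ is therefore rejected with probability at most $K(j+1)2^{-j}/\nu^5$; this bound is trivial when $\theta\ge1$. The expected number of rejected intervals at depth $j$ is at most $K(j+1)/\nu^5$. Each rejection causes at most two further tests, and each test uses at most two global solves. Summing over $j\le N$ proves part 2. ∎
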